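# Strong consistency of marginal MLE for finite mixtures when two of the ratios of the scale parameters are unrestricted

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a finite location-scale mixture becomes unbounded as soon as one scale parameter may be arbitrarily small relative to the others. The ratios of the scales are affine invariants, so they can also be estimated from the marginal likelihood of the affine configuration of the sample. We prove that this sets exactly two of the ratios free, in every dimension. In particular, the unconstrained marginal likelihood is bounded if and only if the mixture has at most three components. If the remaining ratios are at least $\exp(-o(n))$, the resulting density estimator is strongly consistent, even when the components are arbitrary log-concave densities and their number is overstated. For normal mixtures of known order without affine symmetry, the parameter estimator is asymptotically efficient.

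## 1 Introduction

Let $x_1,\dots,x_n$ be a random sample from a density on $\mathbb R^p$ of the form
$$f_\theta(x)=\sum_{m=1}^M\alpha_mf_m(x),\qquad \alpha_m\ge0,\quad\sum_{m=1}^M\alpha_m=1,\quad M\ge2 .$$
The component $f_m$ ranges over a family $\mathscr F_m$ of unimodal densities which is closed under affine changes of variable. The families may depend on $m$ and need not be parametric. We call $\sigma_m=1/\sup f_m$ the scale of $f_m$. In a location-scale family on the line it is a fixed multiple of the usual scale parameter. For a normal density it is $(2\pi)^{p/2}(\det\Sigma_m)^{1/2}$.

The likelihood is unbounded, because one component can shrink onto an observation (Day, 1969). Order the scales as $\sigma_{(1)}\le\dots\le\sigma_{(M)}$, write $\Theta$ for the whole parameter space, and put
$$\Theta_{K,b}=\{\theta\in\Theta\mid\sigma_{(K)}/\sigma_{(M)}\ge b\},\qquad 0<b\le1 .$$
In this set the $K-1$ smallest scales are unrestricted.

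The usual constraint is $K=1$. For univariate normal mixtures, Hathaway (1985) proved strong consistency of the maximum likelihood estimator (MLE) over $\Theta_{1,b}$ and asked whether $b$ may tend to zero. Tan, Chen and Zhang allowed $\log(1/b_n)=O((\log n)^2)$. Tanaka (2006, 2009), building on Tanaka and Takemura (2006), allowed $b_n=\exp(-n^d)$, $0<d<1$, for general location-scale families. Hu, Wu and Yao (2016) used a constraint of the same type for log-concave components. Penalties are an alternative (Chen, Tan and Zhang, 2008; Chen and Tan, 2009). Each of these methods controls every component and requires a tuning choice.

The ratios of the scales do not change when the data are transformed affinely. A classical way to estimate such parameters is to use the marginal likelihood of a maximal invariant, as in restricted maximum likelihood (Patterson and Thompson, 1971). Ranalli, Lindsay and Hunter (2020) proposed an invariant marginal likelihood as a remedy for the unboundedness in normal mixtures, with a boundedness result and two algorithms. The idea is theirs, and theirs is the closest earlier work. We have had access only to its abstract, and we claim no priority for boundedness in any normal case that it covers. A related integration over the overall location and scale is used by Kamary, Lee and Robert (2018) to obtain proper posteriors.

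We ask *how many of the ratios still have to be restricted once the marginal likelihood is used*. The answer is all but two: the marginal likelihood is bounded on $\Theta_{K,b}$ if and only if $K\le3$. Thus invariance removes the singularities completely for $M\le3$, even for nonparametric components, and it cannot do so for $M\ge4$, even for univariate normal components. We also prove consistency and efficiency of the estimators obtained by global maximization.

On the line the answer can be guessed by counting. A spike of width $\epsilon$ at an observation gains a factor $1/\epsilon$, and keeping it there costs a factor $\epsilon$ in the integral over location and scale. This cost can be paid only twice. In $\mathbb R^p$ the affine group moves $p+1$ points freely, so one might expect the answer to grow with $p$. On the other hand, two components flattened onto hyperplanes are large at $2p$ observations, so one might expect even two to be too many. Neither happens. The main tool is an inequality for samples from two arbitrary unimodal densities (lemma 1).

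Section 2 gives the definitions and assumptions. Section 3 states the results, and section 4 proves them. Section 5 shows that the condition on $b_n$ is sharp and lists what remains open.

## 2 Notation and definitions

### 2.1 Notation

Let $G$ be the group of maps $gx=Ax+a$ with $\det A>0$. It is an open subset of $\mathbb R^N$, $N=p(p+1)$, with Euclidean norm $\|\cdot\|$. Put
$$|g|=\det A,\qquad \nu(dg)=|g|^{-p-1}\,dg,\qquad \phi^g(x)=|g|\,\phi(gx).$$
Left multiplication by $g$ has Jacobian $|g|^{p+1}$, so $\nu$ is left invariant. We have $(\phi^g)^h=\phi^{gh}$ and $\sigma(\phi^g)=\sigma(\phi)/|g|$, where $\sigma(\phi)=1/\sup\phi$. The map $\phi\mapsto\phi^g$ preserves the $L^1$ norm $\|\cdot\|_1$, and $g\mapsto\phi^g$ is continuous in $L^1$.

For $\theta=(\alpha_m,f_m)_{m\le M}$, let $\theta^g=(\alpha_m,f_m^g)_{m\le M}$. The set $\{\theta^g\mid g\in G\}$ is the orbit of $\theta$. Each $\Theta_{K,b}$ is a union of orbits. We set $\Theta_{K,b}=\Theta$ for $K>M$, so that $\Theta_{3,b}=\Theta$ whenever $M\le3$.

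The true parameter is $\theta_0$, with density $f_0$, distribution $P_0$ and expectation $E_0$. The empirical distribution is $P_n$. The letters $c,C$ denote positive constants which may change from line to line.

### 2.2 Marginal likelihood and estimators

The likelihood and the marginal likelihood are
$$L_n(\theta)=\prod_{i=1}^nf_\theta(x_i),\qquad \bar L_n(\theta)=\int_GL_n(\theta^g)\,\nu(dg).$$
Up to a factor free of $\theta$, the function $\bar L_n$ is the density of the maximal invariant under $G$ (Wijsman, 1990). For $p=1$ that statistic is $\big((x_i-x_1)/|x_2-x_1|\big)_{i\le n}$. By left invariance, $\bar L_n$ is constant on orbits.

**Definition 1.** Given $0<b_n\le1$, a *marginal MLE* is any $\tilde\theta_n\in\Theta_{3,b_n}$ with
$$\bar L_n(\tilde\theta_n)\ge\tfrac12\sup_{\Theta_{3,b_n}}\bar L_n .$$
It determines an orbit. We restore the overall location and scale in either of two ways.

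* By averaging: $\hat f_n=\int f^g_{\tilde\theta_n}\,\Pi_n(dg)$, where $\Pi_n(dg)=L_n(\tilde\theta_n^g)\,\nu(dg)/\bar L_n(\tilde\theta_n)$.
* By maximizing: $\hat\theta_n$ is any point of the orbit with $L_n(\hat\theta_n)\ge\frac12\sup_gL_n(\tilde\theta_n^g)$.

Lemmas 2, 3 and 7 show that these suprema are finite and positive for large $n$. The exceptional null sets below do not depend on the choices made in the definition.

### 2.3 Preliminaries

**Assumption 1.** Each $\mathscr F_m$ is a nonempty set of bounded Borel densities, closed under $\phi\mapsto\phi^g$. For $\phi\in\mathscr F_m$ and $0<t<\sup\phi$, the set $\{\phi>t\}$ is convex and has nonempty interior.

**Assumption 2.** There are $v\ge1$ and $0<\tau<1$ such that, for all $m$, $\phi\in\mathscr F_m$ and $t>0$,
$$\operatorname{vol}\{\phi>t\}\le v\,\sigma(\phi)^{1-\tau}t^{-\tau}.$$

**Example 1.** Let $\phi$ be bounded and unimodal in the sense of assumption 1, with $\phi(x)\le C|x|^{-\beta}$ for some $\beta>p$. The family $\{\phi^g\mid g\in G\}$ satisfies both assumptions with $\tau=p/\beta$. This covers normal densities, all $t$ densities and uniform densities on convex bodies.

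**Example 2.** The family of all upper semicontinuous log-concave densities satisfies both assumptions with $\tau=1/2$. Indeed, $\{\phi>e^{-1}/\sigma\}$ has volume at most $e\sigma$. For $s\ge1$, its dilation by $s$ about a mode contains $\{\phi>e^{-s}/\sigma\}$. Hence, for every $s>0$, the latter set has volume at most $e\sigma\max(1,s)^p\le v\sigma e^{s/2}$, with $v$ depending only on $p$.

We use two known facts about polynomials.

**(F1)** If $\Phi:\mathbb R^d\to\mathbb R^d$ is polynomial of degree at most two and $F\ge0$ is Borel, then
$$\int F(\Phi(w))\,|\det\Phi'(w)|\,dw\le2^d\int F .$$
This is the area formula (Evans and Gariepy, 1992, section 3.3), combined with Bézout's bound $2^d$ on the number of nondegenerate solutions of $\Phi(w)=y$.

**(F2)** (Brudnyi and Ganzburg, 1973.) If $D$ is a polynomial of degree $s$, $B\subset\mathbb R^d$ is a convex body and $E\subset B$ has positive volume, then
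$$\sup_B|D|\le(4d\operatorname{vol}B/\operatorname{vol}E)^s\sup_E|D| .$$

## 3 Main results

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** There is $n_0=n_0(M,p,\tau)$ such that the following holds for $n\ge n_0$ and Lebesgue almost every sample. For all $1\le K\le M$ and $0<b\le1$,
$$\sup_{\theta\in\Theta_{K,b}}\bar L_n(\theta)<\infty\quad\Longleftrightarrow\quad K\le3 .$$
In particular, $\bar L_n$ is bounded on $\Theta$ if and only if $M\le3$.

In the next three theorems we suppose that
$$b_n\to0,\qquad\log(1/b_n)=o(n).\tag{1}$$
For $M\le3$ the estimators do not depend on $b_n$, so they involve no constraint and no penalty.

**Theorem 2.** For every $\theta_0\in\Theta$, with probability one,
$$\|\hat f_n-f_0\|_1\to0\qquad\text{and}\qquad\inf_{g\in G}\|f^g_{\tilde\theta_n}-f_0\|_1\to0 .$$

Theorem 2 allows $f_0$ to have fewer than $M$ components. When the number is correct, we also obtain consistency of the parameters in the sense of Redner (1981).

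**Theorem 3.** Suppose that $\mathscr F_m=\{\phi_m^h\mid h\in G\}$ for fixed densities $\phi_m$. Regard $\theta$ as the point $(\alpha_m,h_m)_{m\le M}$ of Euclidean space, and let $\Theta_0=\{\theta\mid f_\theta=f_0\text{ a.e.}\}$. If no point of $\Theta_0$ has a zero weight, then $\operatorname{dist}(\hat\theta_n,\Theta_0)\to0$ with probability one.

**Theorem 4.** Let the components be normal, and parametrize by $M-1$ weights, the means and the covariance matrices. Suppose that the true components are distinct and have positive weights, and that $f_0^g\ne f_0$ for $g\ne\mathrm{id}$.

With probability one, both suprema in definition 1 are attained for all large $n$. If exact maximizers are used and the components are suitably labeled, then $\sqrt n(\hat\theta_n-\theta_n^*)\to0$ with probability one, where $\theta_n^*$ is the consistent root of the ordinary likelihood equation. Hence any measurable version satisfies
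$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,I_0^{-1}),$$
where $I_0$ is the Fisher information of one observation.

The condition $f_0^g\neq f_0$ always holds for $p=1$, since a symmetry preserves the mean and the variance. For $p\ge2$ it holds for almost every $\theta_0$. If the weights are distinct, a symmetry fixes each component. Choose coordinates in which $\mu_1=0$, $\Sigma_1=I$ and $\Sigma_2$ is diagonal. The symmetry is then the identity, provided that the diagonal entries of $\Sigma_2$ are distinct and no coordinate of $\mu_2$ vanishes.

## 4 Proofs

Subsection 4.1 contains the inequality for two components. Subsections 4.2–4.5 prove the four theorems in order.

### 4.1 Integrating out two components

Let $w_1,\dots,w_{p+1}$ span a simplex of volume $\delta>0$, and let $\phi_1,\dots,\phi_{p+1}$ be any densities. The linear substitution $g\mapsto(gw_j)_j$ gives
$$\int_G\prod_{j=1}^{p+1}\phi_j^g(w_j)\,\nu(dg)\le(p!\,\delta)^{-p}.\tag{2}$$
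We need a similar bound for up to $2p$ points.

**Lemma 1.** Let $1\le k,l\le p$ and $k+l\ge p+1$. There is a nonzero polynomial $D_{k,l}(y,z)$ in $y_1,\dots,y_k,z_1,\dots,z_l\in\mathbb R^p$ with the following property. Let $\phi,\psi$ be densities with convex superlevel sets, and let $G_\downarrow$ be the set of $g$ such that
$$\phi(gy_1)\ge\dots\ge\phi(gy_k),\qquad\psi(gz_1)\ge\dots\ge\psi(gz_l).$$
Then, with $C$ depending only on $p$,
$$|D_{k,l}(y,z)|\int_{G_\downarrow}\prod_{i=1}^k\phi^g(y_i)\prod_{i=1}^l\psi^g(z_i)\,\nu(dg)\le C.\tag{3}$$

**Proof.** Put $r=k+l-p-1$. The group has $rp$ dimensions too few for a change of variables. We supply them by moving the last $r$ points of each list towards their predecessors:
$$y_i(t)=y_i+\sum_{j<i}t_{ij}(y_j-y_i)\quad(k-r<i\le k),$$
$$z_i(t)=z_i+\sum_{j<i}t'_{ij}(z_j-z_i)\quad(l-r<i\le l).$$
The other points stay fixed. The vector $t$ of all the $t_{ij}$ and $t'_{ij}$ has
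$$\frac{r(2k-r-1)}2+\frac{r(2l-r-1)}2=rp$$
coordinates. Thus
$$\Phi(g,t)=\big(gy_1(t),\dots,gy_k(t),gz_1(t),\dots,gz_l(t)\big)$$
is a polynomial map of degree at most two from $\mathbb R^{p(k+l)}$ to itself.

Let $J(t)=\det\Phi'(\mathrm{id},t)$, which is a polynomial in $(t,y,z)$, and define $D_{k,l}(y,z)=J(0)$. Differentiating $\Phi(gh,t)=g\Phi(h,t)$ with respect to $(h,t)$ at $h=\mathrm{id}$ gives $|g|^{p+1}\det\Phi'(g,t)=|g|^{k+l}J(t)$. Hence
$$\det\Phi'(g,t)=|g|^rJ(t).\tag{4}$$

We first show that $D_{k,l}$ is not the zero polynomial. Take affinely independent points $w_1,\dots,w_{p+1}$ and put $y_i=w_i$, $z_i=w_{p+2-i}$. Let $(\xi,\dot t)$ lie in the kernel of $\Phi'(\mathrm{id},0)$, where $\xi$ is an affine map. The fixed points of the first list give $\xi(w_i)=0$ for $i\le k-r$. Those of the second list give $\xi(w_i)=0$ for $i>k$. For $k-r<i\le k$, the point $w_i$ occurs in both lists, so
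$$\xi(w_i)\in\operatorname{span}\{w_j-w_i\mid j<i\}\cap\operatorname{span}\{w_j-w_i\mid j>i\}=\{0\}.$$
Therefore $\xi=0$, and affine independence then gives $\dot t=0$. So $D_{k,l}\ne0$ at this configuration.

Now let $\Delta$ be the product of simplices defined by $t_{ij},t'_{ij}\ge0$, $\sum_jt_{ij}\le1$ and $\sum_jt'_{ij}\le1$. For $t\in\Delta$, the point $y_i(t)$ lies in the convex hull of $y_1,\dots,y_i$. For $g\in G_\downarrow$, unimodality therefore gives $\phi(gy_i(t))\ge\phi(gy_i)$. The same holds for $\psi$ and $z$.

Write $\mathcal I$ for the integral in (3), and let $F=\phi^{\otimes k}\otimes\psi^{\otimes l}$. Then $\mathcal I=\int_{G_\downarrow}F(\Phi(g,0))|g|^r\,dg$. By (4) and (F1),
$$\mathcal I\int_\Delta|J(t)|\,dt\le\int_\Delta\int_{G_\downarrow}F(\Phi(g,t))\,|\det\Phi'(g,t)|\,dg\,dt\le2^{p(k+l)}.$$
All norms on polynomials in $t$ of bounded degree are equivalent, so $|J(0)|\le C\int_\Delta|J|$. This proves (3). If $r=0$, the integration over $t$ is omitted. ∎

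### 4.2 Proof of theorem 1

Let $\delta_n$ be the minimum of the following numbers:

* the number $1$;
* the volumes of the simplices spanned by $p+1$ observations with distinct indices;
* the values $|D_{k,l}|$ at all lists of observations with distinct indices.

For almost every sample $\delta_n>0$. A convex set of volume less than $\delta_n$ contains at most $p$ observations. Put
$$\gamma=(1-\tau)/\tau,\qquad q=\lceil Mp/\gamma\rceil,\qquad n_0=2p+2Mp+q .$$
Let $n\ge n_0$ and $T\ge\max\{n,v,2/\delta_n\}$. Define the truncated likelihood by
$$[y]_T=\max\{T^{-1},\min(y,T)\},\qquad L_{n,T}(\theta)=\prod_{i=1}^n[f_\theta(x_i)]_T .$$
Call an index $i$ *high* for $\theta$ if $\max_mf_m(x_i)>T$. Since $\operatorname{vol}\{f_m>T\}\le1/T<\delta_n$, each component exceeds $T$ at no more than $p$ observations. In steps 1 and 2, $C$ depends only on $M,p,\tau$.

#### 4.2.1 Step 1: Bounding the restricted components

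This step adapts an idea of Tanaka (2006): when all the scales are small, the few large factors of the likelihood are offset by small ones.

**Lemma 2.** Let $S$ be a set of at most $2p$ indices. Suppose that every high $i\notin S$ satisfies $f_\theta(x_i)\le1/(b\sigma_{(M)})$. Then
$$\prod_{i\notin S}f_\theta(x_i)\le T^Cb^{-Mp}L_{n,T}(\theta).$$
In particular, $L_n(\theta)\le T^Cb^{-Mp}L_{n,T}(\theta)$ for $\theta\in\Theta_{1,b}$.

**Proof.** Let $H$ be the set of high indices outside $S$. It has at most $Mp$ elements. If $\sigma_{(M)}\ge1$, put $Q=\emptyset$.

If $\sigma_{(M)}<1$, put $t=(vT)^{1/\tau}\sigma_{(M)}^\gamma$. Assumption 2 gives $\operatorname{vol}\{f_m>t\}\le1/T$ for every $m$, so $f_\theta(x_i)\le t$ for all but at most $Mp$ indices. Choose a set $Q$ of $q$ such indices outside $S\cup H$.

Since $q\gamma\ge Mp$ and $v\le T$, in both cases
$$\prod_{i\in H\cup Q}f_\theta(x_i)\le b^{-Mp}T^{2q/\tau}.$$
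For $i\notin S\cup H\cup Q$ we have $f_\theta(x_i)\le[f_\theta(x_i)]_T$. The other factors of $L_{n,T}$ number at most $n_0$, and each is at least $1/T$. ∎

#### 4.2.2 Step 2: Bounding the marginal likelihood

**Lemma 3.** For $\theta\in\Theta_{3,b}$ and every nonempty Borel set $B\subset G$,
$$\int_BL_n(\theta^g)\,\nu(dg)\le T^Cb^{-Mp}\sup_{g\in B}L_{n,T}(\theta^g).$$

**Proof.** Number the components so that $f_1,f_2$ have the two smallest scales. This remains true along the orbit.

For each $g$, assign every index $i$ that is high for $\theta^g$ to the first $m$ maximizing $f_m^g(x_i)$. For $m=1,2$, let $I_m$ be the list of indices assigned to $m$, in decreasing order of $f_m^g(x_i)$, with ties ordered by index. Each list has length at most $p$. Let $S=I_1\cup I_2$. If this set has fewer than $p+1$ elements, enlarge it to size $p+1$ by adding the smallest unused indices.

A high index outside $S$ is assigned to some $m\ge3$, and therefore
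$$f_\theta^g(x_i)\le1/\sigma(f_m^g)\le1/\big(b\,\sigma_{(M)}(\theta^g)\big).$$
Lemma 2 gives
$$L_n(\theta^g)\le T^Cb^{-Mp}L_{n,T}(\theta^g)\prod_{i\in S}f_\theta^g(x_i).$$

The pair $(I_1,I_2)$ divides $B$ into at most $(n+1)^{2p}$ Borel pieces, and $S$ is constant on each. For $i\in I_m$ we have $f_\theta^g(x_i)\le f_m^g(x_i)$. If the two lists have total length at least $p+1$, lemma 1 bounds the integral of the last product over the piece by $C/\delta_n$. Otherwise (2) bounds it by $\delta_n^{-p}$. Summing over the pieces proves the lemma. ∎

Since $L_{n,T}\le T^n$ and $\Theta_{K,b}\subset\Theta_{3,b}$ for $K\le3$, the boundedness in theorem 1 follows.

#### 4.2.3 Step 3: Constructing three thin components

Let $M\ge4$. By assumption 1, each $\mathscr F_m$ contains a density $\phi_m$ which is bounded away from zero on the unit ball. Put $R=1+\max_i|x_i|$, and let $u$ be a unit normal of a hyperplane through $x_3,\dots,x_{p+2}$. We take two spikes and one flat component:
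$$f_m(x)=\epsilon^{-p}\phi_m\big((x-x_m)/\epsilon\big)\quad(m=1,2),\qquad f_3(x)=\det A\cdot\phi_3\big(A(x-x_3)\big),$$
where $A=(2\epsilon)^{-1}uu^\top+(6R)^{-1}(I-uu^\top)$. Fix $0<\eta_0\le1$ such that $\|g-\mathrm{id}\|\le\eta_0$ implies $1/2\le|g|\le2$.

**Lemma 4.** For $0<\epsilon\le\eta\le\eta_0$,
$$\int_{\|g-\mathrm{id}\|\le\eta}f_1^g(x_1)f_2^g(x_2)\prod_{i=3}^{p+2}f_3^g(x_i)\,\nu(dg)\ge c\,\eta^NR^{-C}\epsilon^{-1},$$
where $c,C$ depend only on $p,\phi_1,\phi_2,\phi_3$.

**Proof.** Let $W$ be the linear space of affine maps $\xi$ such that
$$\xi(x_1)=\xi(x_2)=0,\qquad u^\top\xi(x_i)=0\quad(3\le i\le p+2).$$
These are $3p$ linear equations. The points $x_1,\dots,x_{p+2}$ are affinely dependent, so the numbers $u^\top\xi(x_i)$, $i\le p+2$, satisfy a nontrivial linear relation independent of $\xi$. Hence $W$ has codimension at most $3p-1$.

Let $V$ consist of the maps $\mathrm{id}+\xi'+\xi''$ with
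$$\xi'\in W,\quad\|\xi'\|\le\eta/2,\qquad\xi''\perp W,\quad\|\xi''\|\le\epsilon/(2R).$$
Then $\nu(V)\ge c\eta^N(\epsilon/R)^{3p-1}$. For $g\in V$ we have $|gx_m-x_m|\le\epsilon/2$ for $m=1,2$. For $3\le i\le p+2$ we have $|u^\top(gx_i-x_3)|\le\epsilon/2$ and $|gx_i-x_3|\le3R$. So each $\phi_m$ is evaluated in the unit ball, and the integrand is at least $c\,\epsilon^{-3p}R^{-p(p-1)}$ on $V$. ∎

Take all weights equal to $1/M$. For $m\ge4$, let $f_m$ be a dilation of $\phi_m$, chosen so that these components have a common scale and are bounded away from zero on $\{|x|\le2R\}$. For small $\epsilon$ the resulting parameter belongs to $\Theta_{4,1}$. By lemma 4 with $\eta=\eta_0$, its marginal likelihood is at least a positive multiple of $1/\epsilon$. Since $\Theta_{4,1}\subset\Theta_{K,b}$ for $K\ge4$, theorem 1 is proved. ∎

### 4.3 Proof of theorem 2

Constants may now depend on $\theta_0$.

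#### 4.3.1 Step 1: Bounding the sample

**Lemma 5.** We have $E_0|\log f_0|<\infty$. Moreover there is $\kappa\ge1$ such that, with probability one, for all large $n$,
$$\max_{i\le n}|x_i|\le n^\kappa,\qquad\delta_n\ge2n^{-\kappa},\qquad\sup_B|P_n(B)-P_0(B)|\le n^{-1/\kappa},$$
where $B$ ranges over the convex Borel sets.

**Proof.** For each true component $\phi$, assumption 2 gives
$$\int_{\{\phi\le t\}}\phi\le\int_0^t\operatorname{vol}\{\phi>s\}\,ds\le Ct^{1-\tau}.$$
Hence $P_0(f_0\le t)\le Ct^{1-\tau}$. Since $f_0$ is bounded, $\log f_0$ is integrable.

For small $t$, the convex set $\{\phi>t\}$ contains a fixed ball and has volume at most $Ct^{-\tau}$. It contains the cone joining that ball to any of its points, so it lies in $\{|x|\le Ct^{-\tau}\}$. Consequently
$$P_0(|x|>R)\le CR^{-\gamma}\qquad(R\ge1).\tag{5}$$
The first bound follows from the Borel–Cantelli lemma.

Let $D$ be one of the $D_{k,l}$ or the signed volume of a simplex. It is a nonzero polynomial, say of degree $s$ in $d$ real variables. Apply (F2) on $[-R,R]^d$, and use (5) and the boundedness of $f_0$. At independent observations,
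$$\operatorname{Prob}(|D|\le\epsilon)\le CR^{-\gamma}+CR^d\epsilon^{1/s}.$$
With $R=\epsilon^{-1/(2ds)}$ this is at most $C\epsilon^c$. There are $O(n^{2p})$ lists of observations, so the second bound follows from Borel–Cantelli when $\kappa$ is large.

For the third bound, put $R=n^{1/(4p^2)}$ and $k=\lceil n^{1/(2p)}\rceil$, and divide $[-R,R]^p$ into $k^p$ equal cubes. The boundary of a convex set meets at most $Ck^{p-1}$ of them. Every convex set therefore lies between two members of the algebra generated by the cubes, whose probabilities differ by at most
$$C(R^p/k+R^{-\gamma})\le Cn^{-c}.$$
The algebra has at most $\exp(C\sqrt n)$ members. By Hoeffding's inequality and Borel–Cantelli, $|P_n-P_0|\le n^{-1/8}$ on all of them for large $n$. ∎

From now on $T=n^\kappa$. With probability one, lemmas 2 and 3 apply for all large $n$.

#### 4.3.2 Step 2: Bounding the truncated likelihood

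**Lemma 6.** With probability one,
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\left\{\frac1n\log\frac{L_{n,T}(\theta)}{L_n(\theta_0)}+\frac14\|f_\theta-f_0\|_1^2\right\}\le0 .$$

**Proof.** Fix $\epsilon>0$. Round $[\alpha_mf_m]_T$ up to the nearest integer power of $1+\epsilon$, call the result $u_m$, and put $u=\sum_mu_m$. Then
$$[f_\theta]_T\le u\le(1+\epsilon)(f_\theta+M/T).$$
Each $u_m$ takes $O(\log n)$ values, each on a difference of two nested convex sets. So $u$ is constant on each of $O((\log n)^M)$ cells. The indicator of a cell is a signed sum of $2^M$ indicators of convex sets. Since $|\log u|=O(\log n)$, lemma 5 gives, uniformly in $\theta$,
$$\left|\frac1n\sum_{i=1}^n\log u(x_i)-E_0\log u\right|=O\big((\log n)^{M+1}n^{-1/\kappa}\big)\to0 .$$

Next,
$$E_0\log\frac u{f_0}\le\epsilon+E_0\log\Big(\frac{f_\theta}{f_0}+\epsilon\Big)+E_0\log\Big(1+\frac M{\epsilon Tf_0}\Big).$$
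The last term does not involve $\theta$ and tends to zero by dominated convergence. By $\log y\le2(\sqrt y-1)$, the middle term is at most
$$2\sqrt\epsilon-\int\big(\sqrt{f_\theta}-\sqrt{f_0}\big)^2\le2\sqrt\epsilon-\tfrac14\|f_\theta-f_0\|_1^2 .$$
Finally $n^{-1}\log L_n(\theta_0)\to E_0\log f_0$. Let $\epsilon\downarrow0$. ∎

#### 4.3.3 Step 3: Bounding the maximum from below

**Lemma 7.** With probability one, $\bar L_n(\tilde\theta_n)\ge e^{-o(n)}L_n(\theta_0)$.

**Proof.** Fix $0<\lambda<1$. For each true component $f_{0m}$, choose a ball, with center $c_m$ and common radius $\rho$, on which $f_{0m}>\lambda\sup f_{0m}$. Let $\theta$ have the true weights and the components
$$f_m(x)=\lambda^pf_{0m}\big(\lambda x+(1-\lambda)c_m\big).$$
Since $b_n\to0$, we have $\theta\in\Theta_{3,b_n}$ for large $n$.

If $|x'-x|\le(1-\lambda)\rho$, then $\lambda x'+(1-\lambda)c_m$ is a convex combination of $x$ and a point of the ball. Hence $f_m(x')\ge\lambda^{p+1}f_{0m}(x)$.

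By lemma 5, for large $n$ every $g$ with $\|g-\mathrm{id}\|\le n^{-\kappa-1}$ moves each observation by at most $(1-\lambda)\rho$ and has $|g|\ge\lambda$. Therefore
$$\bar L_n(\theta)\ge c\,n^{-(\kappa+1)N}\lambda^{(p+2)n}L_n(\theta_0).$$
Let $\lambda\uparrow1$. ∎

#### 4.3.4 Step 4: Combining the bounds

By (1), $T^Cb_n^{-Mp}=e^{o(n)}$. Lemmas 3 and 6 therefore give the following statement with probability one. For each $\epsilon>0$ and all large $n$, simultaneously for all $\theta\in\Theta_{3,b_n}$,
$$\int_{\{g\,\mid\,\|f_\theta^g-f_0\|_1\ge\epsilon\}}L_n(\theta^g)\,\nu(dg)\le e^{-n\epsilon^2/5}L_n(\theta_0).\tag{6}$$
Taking $\theta=\tilde\theta_n$ and using lemma 7, we obtain
$$\Pi_n\{g\mid\|f^g_{\tilde\theta_n}-f_0\|_1\ge\epsilon\}\to0.\tag{7}$$
Hence $\int\|f^g_{\tilde\theta_n}-f_0\|_1\,\Pi_n(dg)\to0$. This integral bounds both quantities in theorem 2. ∎

### 4.4 Proof of theorem 3

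Write $g\to\infty$ when $g$ leaves every compact subset of $G$.

**Lemma 8.**

(i) For any densities $\phi,\psi$, we have $\int\sqrt{\phi^g\psi}\to0$, and hence $\|\phi^g-\psi\|_1\to2$, as $g\to\infty$.

(ii) Under the conditions of theorem 3, if $\|f_{\theta_n}-f_0\|_1\to0$, then $(\theta_n)$ is relatively compact in $\Theta$ and its limit points belong to $\Theta_0$.

**Proof.** (i) Approximate $\sqrt\phi$ and $\sqrt\psi$ in $L^2$ by bounded functions of bounded support. It then suffices to show that $|g|^{1/2}\operatorname{vol}(B\cap g^{-1}B)\to0$ for each ball $B$. If $s_1,\dots,s_p$ are the singular values of the linear part of $g$, this quantity is at most $C\prod_j\min(s_j^{1/2},s_j^{-1/2})$. The bound tends to zero when some $s_j$ tends to $0$ or $\infty$. If the $s_j$ stay in a compact subset of $(0,\infty)$, then the translation diverges and the intersection is eventually empty.

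(ii) Pass to a subsequence along which the weights converge and each $h_{nm}$ either converges in $G$ or tends to $\infty$. In the second case, the component $f_{nm}$ and its weight satisfy
$$\sqrt{\alpha_{nm}}\le\int\sqrt{f_{nm}f_{\theta_n}}\le\int\sqrt{f_{nm}f_0}+\|f_{\theta_n}-f_0\|_1^{1/2}\to0 .$$
Then $f_0$ is a mixture of the limits of the convergent components. This gives a point of $\Theta_0$ with a zero weight, contrary to assumption. So every $h_{nm}$ converges, and the limit of $\theta_n$ lies in $\Theta_0$. ∎

By theorem 2, we may replace $\tilde\theta_n$ by a point of its orbit so that $\|f_{\tilde\theta_n}-f_0\|_1\to0$. By lemma 8(ii), all these orbits lie in $\Theta_{1,b}$ for some $b>0$ independent of $n$.

For large $n$, the set $\{g\mid\|f^g_{\tilde\theta_n}-f_0\|_1<1/2\}$ is contained in $\{g\mid\|f_0^g-f_0\|_1\le1\}$. The latter set is compact by lemma 8(i), so it has finite $\nu$-measure. By (7) and lemma 7,
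$$L_n(\hat\theta_n)\ge c\,\bar L_n(\tilde\theta_n)\ge e^{-o(n)}L_n(\theta_0).$$
Lemmas 2 and 6 now give $\|f_{\hat\theta_n}-f_0\|_1\to0$, and lemma 8(ii) proves theorem 3. ∎

### 4.5 Proof of theorem 4

A finite normal mixture determines its mixing distribution (Yakowitz and Spragins, 1968). So theorem 3 applies, and $\hat\theta_n\to\theta_0$ after relabeling.

We recall the usual local theory (see Redner and Walker, 1984). A linear relation among the scores would give $\sum_mq_mf_{0m}=0$ with polynomials $q_m$, not all zero. This is impossible, because along a generic ray one nonzero term dominates the others. Thus $I_0$ is positive definite.

Near $\theta_0$, the derivatives of $\log f_\theta(x)$ up to order three are bounded by a polynomial in $|x|$. Hence $n^{-1}\ell_n$, where $\ell_n=\log L_n$, converges almost surely together with its first two derivatives, uniformly on a small closed ball $U$ about $\theta_0$. For large $n$, the function $\ell_n$ has a unique stationary point $\theta_n^*$ in $U$. It satisfies $\theta_n^*\to\theta_0$, $\sqrt n(\theta_n^*-\theta_0)\xrightarrow{d}N(0,I_0^{-1})$, and
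$$\ell_n(\theta_n^*)-\ell_n(\theta)\ge cn|\theta-\theta_n^*|^2\qquad(\theta\in U).\tag{8}$$
Also $U\subset\Theta_{3,b_n}$ for large $n$.

#### 4.5.1 Step 1: Existence of the maximizers

Theorem 3 holds for every choice allowed by definition 1. So for large $n$, the orbit of every marginal MLE meets $U$ after relabeling. It therefore suffices to maximize $\bar L_n$ over $U$.

All $f_\theta$ with $\theta\in U$ are bounded by a multiple of one normal density, and the sample spans $\mathbb R^p$ affinely. Hence, for a fixed sample,
$$\sup_{\theta\in U}L_n(\theta^g)\le C|g|^n\exp(-c\|g\|^2).$$
The right side is $\nu$-integrable and tends to zero as $g\to\infty$. So $\bar L_n$ is continuous on $U$ and attains its maximum there, and $L_n$ attains its maximum on each orbit that meets $U$.

#### 4.5.2 Step 2: Laplace approximation

Let $\Lambda$ be the derivative of $g\mapsto\theta_0^g$ at the identity. It is injective, since a nonzero vector in its kernel would generate a one-parameter subgroup fixing $\theta_0$. So $\Gamma=\Lambda^\top I_0\Lambda$ is positive definite.

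Let $\theta_n\to\theta_0$ be any sequence such that $g\mapsto\ell_n(\theta_n^g)$ is stationary at the identity. We claim that
$$\bar L_n(\theta_n)=(1+o(1))\,(2\pi/n)^{N/2}(\det\Gamma)^{-1/2}L_n(\theta_n).\tag{9}$$

Near the identity, the Hessian of $g\mapsto n^{-1}\ell_n(\theta_n^g)$ converges uniformly to a continuous function whose value at the identity is $-\Gamma$. Choose an open ball $V$ about the identity on which the Hessians are eventually at most $-\Gamma/2$. Substitute $g=\mathrm{id}+\xi/\sqrt n$. By dominated convergence, the integral over $V$ has the form on the right side of (9).

By lemma 8(i), continuity and the absence of symmetries, $\|f_0^g-f_0\|_1$ is bounded away from zero outside $V$. The same is true of $\|f_{\theta_n}^g-f_0\|_1$ for large $n$. By (6), the integral outside $V$ is at most $e^{-cn}L_n(\theta_0)$. This is negligible, because $\ell_n(\theta_n)-\ell_n(\theta_0)=o(n)$. This proves (9).

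Both $\hat\theta_n$ and $\theta_n^*$ satisfy the hypothesis of (9). Since $\bar L_n(\hat\theta_n)=\bar L_n(\tilde\theta_n)\ge\bar L_n(\theta_n^*)$, we get $\ell_n(\theta_n^*)-\ell_n(\hat\theta_n)\le o(1)$. By (8), $n|\hat\theta_n-\theta_n^*|^2\to0$. ∎

## 5 Conclusion

Passing to the marginal likelihood makes the ratio constraint unnecessary for exactly two components, whatever the dimension. With at most three components this gives a strongly consistent estimator that needs no tuning. With four or more, a restriction on the third smallest scale suffices, and a restriction on the fourth smallest does not.

For $M\ge4$, the condition $\log(1/b_n)=o(n)$ cannot be weakened. Suppose that $b_n\le e^{-an}$ for some $a>0$ and infinitely many $n$. Take normal components, and let $\varphi$ be the standard normal density. Choose $\theta_0$ with distinct components, positive weights and $E_0\log(f_0/\varphi)<a/2$.

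In lemma 4 take $\phi_m=\varphi$, $\epsilon=e^{-an}$ and $\eta=1/n$. Give weight $1/n$ to each of $f_1,f_2,f_3$, and let the other components equal $\varphi$. Along the subsequence this parameter eventually belongs to $\Theta_{3,b_n}$. Uniformly for $\|g-\mathrm{id}\|\le1/n$,
$$\prod_{i>p+2}(1-3/n)\,\varphi^g(x_i)=e^{o(n)}\prod_{i=1}^n\varphi(x_i).$$
Lemmas 4 and 5 and the law of large numbers then give $\bar L_n(\tilde\theta_n)\ge e^{an/2}L_n(\theta_0)$ infinitely often. If $\inf_g\|f^g_{\tilde\theta_n}-f_0\|_1$ tended to zero, lemma 8(ii) would place all $\tilde\theta_n$ in a fixed $\Theta_{1,b}$. Lemmas 3 and 6 would then give $\bar L_n(\tilde\theta_n)\le e^{o(n)}L_n(\theta_0)$, a contradiction. So consistency fails with probability one.

Our proofs use unimodality, which Tanaka (2006) does not assume, although we allow heavier tails. We have not determined the limit distribution when the true mixture has an affine symmetry, and we have not studied how to compute the estimator.

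## References

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7**, 345–356.

Chen, J. and Tan, X. (2009). Inference for multivariate normal mixtures. *J. Multivariate Anal.* **100**, 1367–1383.

Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. *Statist. Sinica* **18**, 443–465.

Day, N. E. (1969). Estimating the components of a mixture of normal distributions. *Biometrika* **56**, 463–474.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* **13**, 795–800.

Hu, H., Wu, Y. and Yao, W. (2016). Maximum likelihood estimation of the mixture of log-concave densities. *Comput. Statist. Data Anal.* **101**, 137–147.

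Kamary, K., Lee, J. E. and Robert, C. P. (2018). Weakly informative reparameterizations for location-scale mixtures. *J. Comput. Graph. Statist.* **27**, 836–848. arXiv:1601.01178.

Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika* **58**, 545–554.

Ranalli, M., Lindsay, B. G. and Hunter, D. R. (2020). A classical invariance approach to the normal mixture problem. *Statist. Sinica* **30**, 1235–1254.

Redner, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.* **9**, 225–228.

Redner, R. A. and Walker, H. F. (1984). Mixture densities, maximum likelihood and the EM algorithm. *SIAM Rev.* **26**, 195–239.

Tan, X., Chen, J. and Zhang, R. Consistency of the constrained maximum likelihood estimator in finite normal mixture models. Preprint.

Tanaka, K. (2006). Strong consistency of MLE for finite mixtures of location-scale distributions when the ratios of the scale parameters are exponentially small. arXiv:math/0609678.

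Tanaka, K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. *Scand. J. Statist.* **36**, 171–184. arXiv:0710.2183.

Tanaka, K. and Takemura, A. (2006). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. *Bernoulli* **12**, 1003–1017.

Wijsman, R. A. (1990). *Invariant Measures on Groups and Their Use in Statistics*. Institute of Mathematical Statistics.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* **39**, 209–214.
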